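# A Relaxed Transport View on Generalization: Exact Bounds at Every Training Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Tao bound the expected generalization error of a learning algorithm with a nonnegative Lipschitz loss by its algorithmic transport cost. Under the same assumptions, we prove a stronger bound in which the target of the transport has spare capacity, paid for by the training error. The new bound is exact: for every algorithm, data distribution and training error, it equals the worst generalization error over the admissible losses. We control the relaxed cost by a chained mutual information that can enter linearly, without a square root. The resulting rate is minimax optimal up to universal constants, for every compact metric hypothesis space, every sample size and every level of the optimal risk. For interpolating algorithms in dimension $N$, our bound is $O(N/n)$, while the original cost can be of order $\sqrt{N/n}$. For stable algorithms with Gaussian weight noise, the relaxed cost can be exponentially small while the original cost is at least $1/n$.

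## 1 Introduction

A learning algorithm is judged by its population risk, but it sees only its empirical risk. Their difference, the generalization error, has to be controlled by analysis. The empirical risk itself is observed, and in current practice it is often close to zero. A generalization bound should be able to use this fact.

Let $W$ be the output hypothesis and $z$ a random training example. For a nonnegative $K$-Lipschitz loss, Zhang, Liu and Tao (2018, Theorem 1) proved that

$$\mathbb E[R(W)-R_{S_n}(W)]\le K\cdot\mathrm{Opt},\qquad \mathrm{Opt}=\mathbb E_z\,\mathbb W_1(P_W,P_{W|z}).\tag{1}$$

Many Wasserstein bounds have appeared since. As we show, none that uses the loss only through $K$ can be smaller than (1). We improve (1) by also using the training error. Our contributions are as follows.

- Let $\mathrm{Opt}_\lambda$ be the average cost of transporting $P_W$ into the enlarged measure $(1+\lambda)P_{W|z}$. We prove
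$$\mathbb E[R(W)-R_{S_n}(W)]\le\inf_{\lambda\ge0}\big\{\lambda\,\mathbb E R_{S_n}(W)+K\cdot\mathrm{Opt}_\lambda\big\}.$$
The choice $\lambda=0$ gives (1). For every algorithm and every training error, the right side is the exact worst case over losses.
- We bound $\mathrm{Opt}_\lambda$ by the information that $W$ carries about $z$ at each scale. Information $h$ costs $\min\{1,\sqrt h,h/\lambda\}$, whereas earlier chained bounds pay $\sqrt h$.
- We prove a matching lower bound on every compact metric space, against all learning algorithms. This determines, up to universal constants, how the minimax rate of Lipschitz learning depends on the optimal risk.
- For stable algorithms with weight noise, we obtain a dimension-free bound for unbounded losses, and an exponential separation between $\mathrm{Opt}_1$ and $\mathrm{Opt}$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the main theorem. Section 5 gives the information bounds, the lower bound and explicit rates. Section 6 treats weight noise, and Section 7 concludes.

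## 2 Related Works

### 2.1 Fast Rates and Chaining in Statistical Learning Theory

Rates that improve when the optimal risk is small are classical for VC classes, with lower bounds by Devroye and Lugosi (1995). Srebro, Sridharan and Tewari (2010) obtained such rates for smooth losses. Our losses need be neither smooth, convex nor bounded. Kleinberg, Slivkins and Upfal (2019) studied regret exponents for Lipschitz losses on metric spaces. Entropy integrals without a square root appear in realizable online learning (Doron-Arad, Mehalel and Mossel, 2026; Dewasurendra, 2026), and are analogous to the endpoint $\lambda=1$ of our functional.

That functional is a variant of the majorizing measure functional of Fernique and Talagrand (Talagrand, 1987). Our upper bound uses lower envelopes, as in chaining with brackets (Ossiander, 1987). Our lower bound follows the route to majorizing measures through ultrametric skeletons found by Mendel and Naor (2013).

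### 2.2 Information Theoretic Bounds

Weighting the training error by $1+\lambda$ is a standard route to fast rates for bounded losses (Catoni, 2007; Steinke and Zakynthinou, 2020; Wang and Mao, 2023). Those bounds do not use a metric on hypotheses. Geometry enters through chained mutual information (Asadi, Abbe and Verdú, 2018; Zhou, Tian and Liu, 2022; Clerico et al., 2022) and through prior masses of balls (Audibert and Bousquet, 2007; Chu and Raginsky, 2023). Theorems 2 and 3 combine these two lines of work.

### 2.3 Optimal Transport and Generalization

Lopez and Jog (2018) and Wang et al. (2019) gave Wasserstein bounds involving the whole sample. Rodríguez-Gálvez et al. (2021) gave individual-sample, random-subset and supersample bounds. Aminian et al. (2022) tightened the individual-sample bound by averaging the conditional laws, which gives the quantity in (1). These are the closest earlier results. Transport PAC-Bayes bounds (Viallard et al., 2023; Beck, Ochs and Fadili, 2026) hold with high probability, but compare the full posterior with a prior.

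The relaxed distance that we use is a case of partial optimal transport (Caffarelli and McCann, 2010). Wu et al. (2019) introduced it, with its dual form, as an objective for domain adaptation. Our contribution is its exact relation to generalization and its sharp evaluation for learning algorithms.

## 3 Problem Setup

The instance space $\mathcal Z$ is standard Borel. The hypothesis space $(\mathcal W,d)$ is complete and separable, with closed balls $B(w,t)$. A learning algorithm is a Markov kernel $P_{W|S_n}$ applied to $S_n=(Z_1,\dots,Z_n)\sim D^n$. As in (1), we assume $\mathbb E\,d(W,w_0)<\infty$ for a fixed point $w_0$. We write $Pf=\int f\,dP$, and logarithms are natural.

Let $\mathcal L_K$ be the set of measurable losses $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ that are $K$-Lipschitz in $w$ and satisfy $\mathbb E\,\ell(w_0,Z_1)<\infty$. The last condition only makes the risks finite. Define

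$$R(w)=\mathbb E\,\ell(w,Z_1),\qquad R_{S_n}(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad R^*=\inf_wR(w).$$

The expected training error and the expected generalization error are

$$\hat R=\mathbb E R_{S_n}(W),\qquad G=\mathbb E R(W)-\hat R.$$

Let $z=Z_\iota$, where $\iota$ is uniform on $\{1,\dots,n\}$ and independent of $(S_n,W)$. Then $z\sim D$ and $\hat R=\mathbb E\,\ell(W,z)$. With $\ell_z=\ell(\cdot,z)$, it follows that

$$G-\lambda\hat R=\mathbb E_z\big[P_W\ell_z-(1+\lambda)P_{W|z}\ell_z\big].\tag{2}$$

We choose a version of $P_{W|z}$ that has a finite first moment for every $z$.

## 4 Generalization Guarantees via Relaxed Transport Cost

**Definition 1 (Relaxed Wasserstein distance; Wu et al., 2019).** For $\lambda\ge0$ and probability measures $P,Q$ with finite first moments, let

$$\mathbb W^\lambda(P,Q)=\inf\{\mathbb W_1(P,\nu):\ \nu\text{ a probability measure},\ \nu\le(1+\lambda)Q\},$$

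where $\mathbb W_1(P,\nu)$ is the infimum of $\mathbb E\,d(X,Y)$ over couplings of $X\sim P$ and $Y\sim\nu$.

Let $\mathcal F$ be the set of nonnegative 1-Lipschitz functions on $\mathcal W$. We include a proof of the dual form because we need it on general spaces and in a measurable version.

**Lemma 1.** We have
$$\mathbb W^\lambda(P,Q)=\sup_{f\in\mathcal F}\{Pf-(1+\lambda)Qf\}.$$
The supremum may be restricted to a countable set $\{f_1=0,f_2,\dots\}\subset\mathcal F$ that does not depend on $P,Q,\lambda$.

*Proof.* Put $a=1+\lambda$. If $\nu\le aQ$ and $f\in\mathcal F$, then $Pf-aQf\le Pf-\nu f\le\mathbb W_1(P,\nu)$.

For the converse, the set $\mathcal C=\{g\in L^2(Q):0\le g\le a,\ Qg=1\}$ is convex and weakly compact. Kantorovich–Rubinstein duality and Sion's minimax theorem give

$$\mathbb W^\lambda(P,Q)=\inf_{g\in\mathcal C}\sup_f\{Pf-Q(gf)\}=\sup_f\inf_{g\in\mathcal C}\{Pf-Q(gf)\},$$

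where $f$ ranges over bounded 1-Lipschitz functions. Given $f$, choose $t$ with $Q(f>t)\le1/a\le Q(f\ge t)$. Some $g\in\mathcal C$ equals $a$ on $\{f>t\}$ and $0$ on $\{f<t\}$. For this $g$,

$$Pf-Q(gf)=P(f-t)-aQ(f-t)_+\le P(f-t)_+-aQ(f-t)_+.$$

Since $(f-t)_+\in\mathcal F$, the formula follows.

Finally, $\mathcal F$ is separable under pointwise convergence on a countable dense subset of $\mathcal W$. A sequence in $\mathcal F$ that converges in this sense converges everywhere, and is dominated by a constant plus $d(\cdot,w_0)$. Dominated convergence gives the last claim. ∎

**Definition 2 (Relaxed algorithmic transport cost).** For $\lambda\ge0$, let
$$\mathrm{Opt}_\lambda=\mathbb E_{z\sim D}\,\mathbb W^\lambda(P_W,P_{W|z}).$$

The integrand is measurable by Lemma 1. The cost is finite and nonincreasing in $\lambda$, and $\mathrm{Opt}_0=\mathrm{Opt}$.

**Remark 1.** The original cost charges for every change that an example causes in the law of $W$. The relaxed cost moves mass only when the example makes a region less likely by a factor larger than $1+\lambda$.

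We can now state the main theorem.

**Theorem 1.** Fix $D$, $P_{W|S_n}$ and $K>0$.

(a) Every $\ell\in\mathcal L_K$ satisfies
$$G\le\inf_{\lambda\ge0}\{\lambda\hat R+K\,\mathrm{Opt}_\lambda\}.$$

(b) For every $\lambda\ge0$,
$$\sup_{\ell\in\mathcal L_K}\{G-\lambda\hat R\}=K\,\mathrm{Opt}_\lambda.$$

(c) For every $r\ge0$,
$$\sup\{G:\ \ell\in\mathcal L_K,\ \hat R=r\}=\inf_{\lambda\ge0}\{\lambda r+K\,\mathrm{Opt}_\lambda\}.$$
At $r=0$, the supremum is attained by $\ell(w,z)=K\,d(w,\operatorname{supp}P_{W|z})$.

*Proof.* (a) Apply Lemma 1 to $\ell_z/K$ in (2).

(b) For each $z$, let $j_m(z)$ be the first maximizer of $P_Wf_j-(1+\lambda)P_{W|z}f_j$ over $j\le m$. The loss $Kf_{j_m(z)}(w)$ belongs to $\mathcal L_K$. By (2), Lemma 1 and monotone convergence, its value of $G-\lambda\hat R$ increases to $K\,\mathrm{Opt}_\lambda$ as $m\to\infty$. The other inequality is (a).

(c) Denote the left side by $\Theta(r)$. It lies in $[0,K\,\mathrm{Opt}_0]$. It is nondecreasing, because adding a positive constant to $\ell$ raises $\hat R$ and preserves $G$. It is concave, because $\mathcal L_K$ is convex and $G,\hat R$ are linear in $\ell$. At any $r>0$ it therefore has a supergradient $\lambda\ge0$. By (b),

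$$K\,\mathrm{Opt}_\lambda=\sup_{s\ge0}\{\Theta(s)-\lambda s\}=\Theta(r)-\lambda r.$$

Together with (a), this proves (c) for $r>0$.

For $r=0$, put $A_z=\operatorname{supp}P_{W|z}$. We have $d(w,A_z)<t$ exactly when $P_{W|z}$ charges the open ball of radius $t$ around $w$. Thus $d(w,A_z)$ is measurable in $z$ and Lipschitz in $w$, hence jointly measurable. Also $d(w_0,A_z)\le P_{W|z}\,d(w_0,\cdot)$. So the stated loss is in $\mathcal L_K$, with $\hat R=0$ and $G=K\,\mathbb E_zP_W\,d(\cdot,A_z)$.

Fix $z$, a sequence $(x_j)$ dense in $A_z$, and $\eta>0$. Given $w\sim P_W$, let $x_j$ be its nearest point among $x_1,\dots,x_m$. Move $w$ to a draw from $P_{W|z}$ conditioned on $B(x_j,\eta)$. The resulting law has a bounded density with respect to $P_{W|z}$, so it is admissible for large $\lambda$. Hence

$$\lim_{\lambda\to\infty}\mathbb W^\lambda(P_W,P_{W|z})\le\eta+P_W\min_{j\le m}d(\cdot,x_j).$$

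Let $m\to\infty$ and $\eta\to0$, and integrate over $z$ using dominated convergence. This gives $K\inf_\lambda\mathrm{Opt}_\lambda\le G$ for the stated loss, and (a) gives equality. ∎

**Remark 2.** Consider any bound that is valid on $\mathcal L_K$ and uses the loss only through $K$ and $\hat R$. It may depend on $D$ and on the algorithm in any way. By (c), it is at least as large as (a), on every instance. If it uses only $K$, it is at least $K\,\mathrm{Opt}$, by (b) with $\lambda=0$. This applies to the hypothesis-space Wasserstein bounds of Wang et al. (2019), Rodríguez-Gálvez et al. (2021) and Aminian et al. (2022).

**Remark 3.** If also $\ell\le F$, one can use the metric $\min\{d,F/K\}$. Subtracting $\inf_w\ell(w,z)$ from a loss preserves $G$ and does not increase $\hat R$. For this metric, the supremum in (b) can therefore be restricted to losses with values in $[0,F]$. So the relaxed cost is also the best additive term in a weighted bound for bounded Lipschitz losses.

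## 5 Sharp Bounds via Information and Metric Geometry

In this section $\Delta=\operatorname{diam}\mathcal W\in(0,\infty)$ and $0\le\lambda\le1$. Define

$$\phi_\lambda(h)=\min\{1,\sqrt h,h/\lambda\},\qquad h\in[0,\infty],$$

omitting the last entry when $\lambda=0$. We write $\phi$ when $\lambda$ is fixed. This function is concave and nondecreasing, with $\phi(0)=0$. Hence it is subadditive, and $\phi(ch)\le c\,\phi(h)$ for $c\ge1$. It equals $1$ for $h\ge1$.

### 5.1 Generalization Bound with Chained Mutual Information

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. The next lemma is a standard fast-rate change of measure.

**Lemma 2.** If $P,Q$ are probability measures and $0\le g\le1$, then
$$Pg-(1+\lambda)Qg\le2\phi_\lambda(\mathrm{KL}(Q\|P)).$$

*Proof.* Put $p=Pg$, $q=Qg$ and $h=\mathrm{KL}(Q\|P)$. For $t>0$, the Donsker–Varadhan inequality and $e^{-tg}\le1-tg+t^2g/2$ give $-tq\le h-tp+t^2p/2$. Optimizing over $t$ yields $p-q\le\sqrt{2ph}$. Thus $p-(1+\lambda)q\le\min\{1,\sqrt{2h}\}$. For $\lambda>0$ we also have

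$$p-(1+\lambda)q=(1+\lambda)(p-q)-\lambda p\le2\sqrt{2ph}-\lambda p\le2h/\lambda.\qquad∎$$

**Theorem 2.** Let $\mathcal P_0=\{\mathcal W\},\mathcal P_1,\dots,\mathcal P_m$ be successively finer countable Borel partitions. Suppose the cells of $\mathcal P_k$ have diameter at most $\Delta_k$, and let $[w]_k$ be the cell containing $w$. Then

$$\mathrm{Opt}_\lambda\le\Delta_m+2\sum_{k=1}^m\Delta_{k-1}\,\mathbb E\,\phi_\lambda\big(\mathrm{KL}(P_{z|[W]_k}\|D)\big)\le\Delta_m+2\sum_{k=1}^m\Delta_{k-1}\,\phi_\lambda\big(I([W]_k;z)\big).$$

*Proof.* Take $\ell\in\mathcal L_1$ and put $\ell_k(w,z)=\inf_{v\in[w]_k}\ell(v,z)$. This is measurable because each cell is separable. Decompose

$$\ell=\ell_0+\sum_{k=1}^m(\ell_k-\ell_{k-1})+(\ell-\ell_m).$$

Every term is nonnegative. Apply the linear functional $\Lambda g=(P_W\otimes D)g-(1+\lambda)P_{W,z}\,g$ to each.

Since $\ell_0$ does not depend on $w$, we have $\Lambda\ell_0\le0$. Since $\ell-\ell_m\le\Delta_m$, we have $\Lambda(\ell-\ell_m)\le\Delta_m$. The increment $\ell_k-\ell_{k-1}$ lies in $[0,\Delta_{k-1}]$ and depends on $w$ only through $[w]_k$. On each cell $A$ of positive probability, use Lemma 2 with $P=D$ and $Q=P_{z|W\in A}$. Averaging over $A$ gives

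$$\Lambda(\ell_k-\ell_{k-1})\le2\Delta_{k-1}\,\mathbb E\,\phi\big(\mathrm{KL}(P_{z|[W]_k}\|D)\big).$$

By Theorem 1(b), $\mathrm{Opt}_\lambda=\sup_\ell\Lambda\ell$, which proves the first inequality. The second is Jensen's inequality. ∎

In particular, an algorithm with zero training error satisfies
$$\mathbb E R(W)\le K\Delta_m+2K\sum_{k=1}^m\Delta_{k-1}I([W]_k;z).$$

### 5.2 Generalization Bound with Majorizing Measures

**Definition 3.** For a Borel probability measure $\mu$ on $\mathcal W$, let

$$J_\mu(w)=\int_0^\Delta\phi_\lambda\Big(\frac1n\log\frac e{\mu(B(w,t))}\Big)dt,\qquad\Gamma_\lambda=\inf_\mu\sup_{w\in\mathcal W}J_\mu(w).$$

The quantity $\Gamma_\lambda$ is nonincreasing in $\lambda$. The argument of $\phi_\lambda$ is at least $1/n$, so $\Gamma_\lambda\ge\Delta\phi_\lambda(1/n)$, and $\Gamma_\lambda=\Gamma_0$ for $\lambda\le n^{-1/2}$.

**Theorem 3.** For every algorithm, every $D$ and every $\mu$,
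$$\mathrm{Opt}_\lambda\le96\,\mathbb E J_\mu(W).$$
In particular, $\mathrm{Opt}_\lambda\le96\,\Gamma_\lambda$.

*Proof.* If $P_W(A)>0$, then $P_{S_n|W\in A}\le D^n/P_W(A)$. Relative entropy is convex, and is superadditive with respect to a product measure. Hence

$$\mathrm{KL}(P_{z|W\in A}\|D)\le\frac1n\mathrm{KL}(P_{S_n|W\in A}\|D^n)\le\frac1n\log\frac1{P_W(A)}.\tag{3}$$

We may assume that $\mu$ has full support. Indeed, mixing in such a measure with weight $\eta$ multiplies $J_\mu$ by at most $1-\log(1-\eta)$, which tends to $1$ as $\eta\to0$.

Draw $X_1,X_2,\dots$ i.i.d. from $\mu$, independently of everything else. This sequence is almost surely dense. Put $t_k=2^{-k}\Delta$ and $L_k(w)=\min\{i:d(X_i,w)\le t_k\}$. Let $\mathcal P_k$ consist of the level sets of $(L_1,\dots,L_k)$, so that we may take $\Delta_k=2t_k$.

Give each cell $A\in\mathcal P_k$ the weight $\pi(A)=\prod_{j=1}^k[L_j(L_j+1)]^{-1}$. These weights sum to at most one, and

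$$\log\frac1{P_W(A)}\le\sum_{j=1}^k\log[L_j(L_j+1)]+\frac{\pi(A)}{P_W(A)}.$$

At $A=[W]_k$, the last term has mean at most one. Given $W$, the variable $L_j(W)$ is geometric with parameter $p=\mu(B(W,t_j))$, so $\mathbb E[L_j(L_j+1)\mid W]=2/p^2$. Set

$$a_j=\mathbb E\,\phi\Big(\frac1n\log\frac e{\mu(B(W,t_j))}\Big)\ge\phi(1/n).$$

Subadditivity and Jensen's inequality give

$$\mathbb E\,\phi\Big(\frac1n\log\frac1{P_W([W]_k)}\Big)\le2\sum_{j=1}^ka_j+\phi(1/n)\le3\sum_{j=1}^ka_j.$$

Apply Theorem 2 and (3), average over $(X_i)$, and let $m\to\infty$. Since $\Delta_{k-1}=4t_k$,

$$\mathrm{Opt}_\lambda\le24\sum_{k\ge1}t_k\sum_{j=1}^ka_j=48\sum_{j\ge1}t_ja_j\le96\,\mathbb E J_\mu(W).$$

The last step compares $t_ja_j/2$ with the part of the integral over $[t_{j+1},t_j]$. ∎

### 5.3 A Matching Lower Bound on Every Compact Space

Define
$$\Psi_n(r)=\inf_{0\le\lambda\le1}\{\lambda r+K\Gamma_\lambda\}.$$
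We will show that no algorithm has a better worst-case rate than $\Psi_n$. The proof uses the following result, which is the case $\varepsilon=1/2$ of Theorem 1.1 of Mendel and Naor (2013).

**Lemma 3 (Ultrametric skeleton).** There is a universal $\kappa\ge1$ with the following property. For every compact metric space $(X,d)$ and Borel probability measure $\mu$ on it, there are a compact $U\subset X$, an ultrametric $\rho$ on $U$ with $d\le\rho\le\kappa d$, and a probability measure $\nu$ on $U$, such that
$$\nu(B(x,t))\le\mu(B(x,\kappa t))^{1/2}\qquad\text{for all }x\in X,\ t\ge0.$$

**Definition 4 (Packing tree).** A packing tree with scales $s_k=2^{-k}s_0>0$ is a finite rooted tree such that:

- its leaves all have the same depth $m$ and are distinct points of $\mathcal W$;
- each internal node $v$ has $2^{b(v)}$ children, labelled by $\{\pm1\}^{b(v)}$, where $0\le b(v)\le n$;
- two leaves whose last common ancestor has depth $k$ are at distance at least $s_k$.

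Its *value* is $M=\min\sum_{k<m}s_k\,\phi(b(v_k)/n)$, where the minimum is over root-to-leaf paths $v_0,\dots,v_m$.

For the rest of this subsection, put $\epsilon=\Delta\phi(1/n)$.

**Lemma 4.** If $\mathcal W$ is compact, it has a packing tree with $s_0=\Delta/2$ whose value satisfies $\Gamma_\lambda\le10\kappa^2(M+\epsilon)$.

*Proof.* We first equalize $J_\mu$ by a fixed point argument, in the spirit of Lemma 3.1 of Mendel and Naor, who credit Bednorz and Ball. Let $T$ be a finite $\epsilon$-net of $\mathcal W$. For probability measures $\mu$ on $T$, each $J_\mu(x)$ is continuous in $\mu$. Put $\bar J=\sum_x\mu(x)J_\mu(x)$ and $e_x=(J_\mu(x)-\bar J)_+$. By Brouwer's theorem, Nash's map

$$\mu(x)\mapsto\frac{\mu(x)+e_x}{1+\sum_{y\in T}e_y}$$

has a fixed point $\mu$. Some point of its support has $e_x=0$, which forces $\sum_ye_y=0$. Thus $J_\mu\le\bar J$ on $T$, with equality on the support.

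If $d(w,y)\le\epsilon$, then $B(w,t)\supset B(y,t-\epsilon)$ for $t\ge\epsilon$, and so $J_\mu(w)\le\epsilon+J_\mu(y)$. Therefore

$$\Gamma_\lambda\le\epsilon+J_\mu(x)\qquad\text{for every }x\in\operatorname{supp}\mu.\tag{4}$$

Apply Lemma 3 to $\operatorname{supp}\mu$, and discard the points of $U$ with zero $\nu$-mass. Put $t_k=\kappa\Delta2^{-k}$. Form a tree whose nodes at depth $k$ are the closed $\rho$-balls of radius $t_k$, so that the root is $U$. Stop at a depth $m\ge1$ where the nodes are singletons and $\kappa t_m\le\epsilon$. Leaves whose last common ancestor has depth $k$ are more than $t_{k+1}/\kappa=s_k$ apart.

Let $x$ be a leaf with path $v_0,\dots,v_m$. Since $v_k\subset B(x,t_k)$, we have $\mu(B(x,t))\ge\nu(v_k)^2$ for $t\ge\kappa t_k$. Splitting the integral at the points $\kappa t_k$ gives

$$J_\mu(x)\le\epsilon+\sum_{k=1}^m\kappa t_k\,\phi\Big(\frac{1+2\log(1/\nu(v_k))}n\Big).\tag{5}$$

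We now prune the tree from the root down. At a node $v$, order the conditional $\nu$-probabilities of the children as $p_1\ge p_2\ge\cdots$. They sum to one, so $p_j\ge1/(j(j+1))$ for some $j$. Put $b'=\lfloor\log_2j\rfloor$ and $b(v)=\min\{b',n\}$, and keep the first $2^{b(v)}$ children.

A kept child has conditional probability $p\ge4^{-b'-1}$, so $2\log(1/p)\le3(b'+1)$. Moreover $\phi(b'/n)=\phi(b(v)/n)$. For a surviving leaf, the value of $\phi$ in the $k$-th term of (5) is therefore at most

$$\sum_{i<k}\big[3\phi(b(v_i)/n)+4\phi(1/n)\big].$$

Now use $\sum_{k>i}\kappa t_k\le2\kappa^2s_i$ and $\sum_is_i\le\Delta$. From (4) and (5),

$$\Gamma_\lambda\le2\epsilon+8\kappa^2\epsilon+6\kappa^2\sum_{i<m}s_i\,\phi(b(v_i)/n).$$

Minimizing over the surviving leaves proves the lemma. ∎

The next lemma places a hypercube testing problem of Assouad's type at each node.

**Lemma 5.** Let $0<\lambda\le1$, and take a packing tree of value $M$. There are a finite $\mathcal Z$, a nonnegative 8-Lipschitz loss, and a finite family of distributions $D_\theta$, all with $R^*=\frac{1-\lambda}\lambda M$, with the following property. For uniformly random $\theta$, every algorithm satisfies

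$$\mathbb E R(W)-R^*\ge\frac1{64}\Big(M-\sum_{(k,b)}s_k\,\phi(b/n)\,e^{-b/32}\Big).$$

The sum is over the pairs $(k,b)$ with $b\ge1$ such that $b=b(v)$ for some node $v$ of depth $k$.

*Proof.* *The distributions.* For $1\le b\le n$, put

$$\beta_b=\max\{\lambda,\sqrt{b/n}\},\qquad p_b=\frac b{16n\beta_b^2},\qquad q_b=\frac{p_b(1-\beta_b)}2.$$

Then $\beta_b\le1$, $p_b\le1/16$, $p_b\beta_b=\phi(b/n)/16$, and $q_b\le\frac{1-\lambda}\lambda\phi(b/n)$.

The parameter $\theta$ consists of vectors $\theta_{k,b}\in\{\pm1\}^b$ for $0\le k<m$ and $1\le b\le n$. Under $D_\theta$, an example has independent coordinates $z_{k,b}$. The coordinate $z_{k,b}$ is blank with probability $1-p_b$. Otherwise it is a pair $(j,y)$, where $j$ is uniform on $\{1,\dots,b\}$ and the sign $y$ equals $\theta_{k,b}(j)$ with probability $(1+\beta_b)/2$.

For $u\in\{\pm1\}^b$, let $g(u,z_{k,b})=1$ if $z_{k,b}=(j,y)$ with $y\ne u(j)$, and let it be $0$ otherwise. Writing $\delta$ for the fraction of coordinates in which two vectors differ,

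$$\mathbb E\,g(u,z_{k,b})=q_b+\tfrac1{16}\phi(b/n)\,\delta(u,\theta_{k,b}).\tag{6}$$

*The loss.* For a leaf $x$ with path $v_0,\dots,v_m$, write $b_k=b(v_k)$, and let $u_k$ be the label of $v_{k+1}$. Going down from the root, let $\alpha(v_k)$ be the largest number in $[0,s_k]$ for which $\sum_{i\le k}\alpha(v_i)\phi(b_i/n)\le M$. This number depends only on $v_k$. By the definition of $M$, the complete sum equals $M$ on every path. Set

$$\ell(x,z)=\frac{1-\lambda}\lambda M+\sum_{k:\,b_k\ge1}\alpha(v_k)\big[g(u_k,z_{k,b_k})-q_{b_k}\big].$$

The bound on $q_b$ shows that $\ell\ge0$. If two leaves have their last common ancestor at depth $k$, their terms with index below $k$ agree. Their losses thus differ by at most $\sum_{i\ge k}2s_i=4s_k$, so $\ell$ is 4-Lipschitz on the leaves.

Extend the loss to $\mathcal W$ by $\ell(w,z)=\min_x\{\ell(x,z)+8d(w,x)\}$. This extension is nonnegative and 8-Lipschitz. If $x'$ is a leaf nearest to $w$, then $d(x,x')\le2d(w,x)$ for every leaf $x$, and hence $\ell(w,z)\ge\ell(x',z)$. We may therefore assume that the algorithm outputs a leaf.

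By (6), the leaf that always follows the label $\theta_{k,b_k}$ is optimal. Thus $R^*=\frac{1-\lambda}\lambda M$, and

$$R(x)-R^*=\frac1{16}\sum_{k:\,b_k\ge1}\alpha(v_k)\,\phi(b_k/n)\,\delta(u_k,\theta_{k,b_k}).\tag{7}$$

*The testing bound.* Let $E_{k,b}$ be the event that the output leaf has $b_k=b$ and $\delta(u_k,\theta_{k,b})\le1/4$. Let $\mathbb P$ be the law of $(\theta,S_n,W)$. Let $\mathbb P_0$ be the law obtained when the signs in coordinate $(k,b)$ are fair coins instead.

Under $\mathbb P_0$, the vector $\theta_{k,b}$ is uniform and independent of $W$. Hoeffding's inequality gives $\mathbb P_0(E_{k,b})\le e^{-b/8}$. Also

$$\mathbb E_0\big[(d\mathbb P/d\mathbb P_0)^2\big]=(1+p_b\beta_b^2)^n\le e^{b/16}.$$

By Cauchy–Schwarz, $\mathbb P(E_{k,b})\le e^{-b/32}$. Finally, (7) implies the pointwise bound

$$R(W)-R^*\ge\frac1{64}\Big(M-\sum_{(k,b)}s_k\,\phi(b/n)\,\mathbf 1_{E_{k,b}}\Big).$$

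Taking expectations completes the proof. ∎

**Theorem 4.** There is a universal $c>0$ such that the following hold for every compact metric space $\mathcal W$ with at least two points, and all $n\ge1$, $K>0$ and $r\ge0$.

(a) For every $D$ and $\ell\in\mathcal L_K$, every algorithm with $\hat R\le r$ has $G\le96\,\Psi_n(r)$. If $R^*\le r$, every empirical risk minimizer has $\mathbb E R(W)-R^*\le96\,\Psi_n(r)$.

(b) There are a finite $\mathcal Z$ and a nonnegative $K$-Lipschitz loss such that, for every algorithm, some $D$ has
$$R^*\le r\qquad\text{and}\qquad\mathbb E R(W)-R^*\ge c\,\Psi_n(r).$$
If the algorithm is an empirical risk minimizer, this $D$ also gives $\hat R\le r$ and $G\ge c\,\Psi_n(r)$.

*Proof.* An empirical risk minimizer has $\hat R\le R^*$, and hence $\mathbb E R(W)-R^*\le G$. Part (a) now follows from Theorems 1 and 3, and the last sentence of (b) follows from the first.

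Fix $\lambda\in(0,1]$, and take the tree of Lemma 4. The sum in Lemma 5 is at most
$$\Delta\phi(1/n)\sum_{b\ge1}be^{-b/32}\le1024\,\epsilon.$$
If $M\ge2048\epsilon$, the excess risk is at least $M/128$, and $\Gamma_\lambda\le20\kappa^2M$. Otherwise $\Gamma_\lambda\le20490\kappa^2\epsilon$. In that case use instead the tree with two leaves at distance $\Delta$, with $m=1$ and $s_0=\Delta$. Its value is $\epsilon$, and Lemma 5 gives excess risk at least $(1-e^{-1/32})\epsilon/64$.

In both cases we have a tree of value $M\ge c_1\Gamma_\lambda$ and excess risk at least $c_2M$, for universal $c_1,c_2\in(0,1]$. Given $0\le x\le K\Gamma_\lambda$, multiply the loss by $c_1x/(8M)$. The new loss is $K$-Lipschitz, and every algorithm has some $D_\theta$ with

$$R^*\le\frac{1-\lambda}\lambda x,\qquad\mathbb E R(W)-R^*\ge\frac{c_1c_2}8x.$$

It remains to choose $\lambda$ and $x$. If $r\le K\Gamma_1$, take $\lambda=1$ and $x=K\Gamma_1$. Then $R^*=0$ and $\Psi_n(r)\le2x$. Otherwise, let $\lambda$ be the largest of $1/2,1/4,\dots$ with $\lambda r\le K\Gamma_\lambda$. It exists because $\Gamma_\lambda\ge\Gamma_1>0$. Take $x=\lambda r$. Then $R^*\le r$ and $\Psi_n(r)\le2\lambda r+K\Gamma_{2\lambda}\le4x$. ∎

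### 5.4 Relationships to Dimension and Metric Entropy

Let $\mathcal N(t)$ be the least number of closed balls of radius $t$ that cover $\mathcal W$. The symbol $\asymp$ means equality up to constant factors.

**Corollary 1.** Let $K=1$ and $0\le r\le1$.

(a) If $\mathcal W$ is the unit ball of a normed space of dimension $N\le n$, then, with universal constants,
$$\Gamma_\lambda\asymp\phi_\lambda(N/n),\qquad\Psi_n(r)\asymp\sqrt{rN/n}+N/n.$$

(b) If $\log\mathcal N(t)\asymp t^{-p}$ as $t\to0$, then, with constants independent of $n$ and $r$,
$$\Psi_n(r)\asymp\begin{cases}\sqrt{r/n}+1/n,&0<p<1,\\ \sqrt{r^{2-p}/n}+n^{-1/p},&1<p<2.\end{cases}$$

*Proof.* There are at least $\mathcal N(2t)$ disjoint balls of radius $t$, and any $\mu$ gives one of them mass at most $1/\mathcal N(2t)$. Thus

$$\Gamma_\lambda\ge t\,\phi\big(n^{-1}\log\mathcal N(2t)\big),\qquad0<t\le\Delta.\tag{8}$$

(a) The uniform measure has $\mu(B(w,t))\ge(t/2)^N$ for $t\le2$. Hence $\Gamma_\lambda\le\phi(N/n)\int_0^2\log(2e/t)\,dt=4\phi(N/n)$. Comparing volumes gives $\mathcal N(1/2)\ge2^N$, so (8) yields $\Gamma_\lambda\ge\phi(N/n)/6$. For $h,r\le1$, we always have $\lambda r+\phi_\lambda(h)\ge\max\{\sqrt{rh},h\}$. The choice $\lambda=\min\{1,\sqrt{h/r}\}$ attains this within a factor of two.

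(b) Mix the uniform measures on minimal $2^{-k}\Delta$-nets, with weights $2^{-k}$ for $k\ge1$. This gives $\Gamma_\lambda\le C\int_0^\Delta\phi(t^{-p}/n)\,dt$. For $p<1$ it follows that $\Gamma_\lambda\asymp\phi(1/n)$, and we conclude as in (a).

For $1<p<2$ and $\lambda\ge n^{-1/2}$, put $s=(n\lambda^2)^{-1/p}\in[n^{-1/p},1]$. Use $\phi(h)\le\sqrt h$ for $t<s$ and $\phi(h)\le h/\lambda$ for $t>s$. The integral is then $O(\lambda s)$, and (8) at a small constant multiple of $s$ matches this. So $\lambda r+\Gamma_\lambda\asymp(r+s)s^{-p/2}/\sqrt n$, which is minimized up to a constant at $s=\max\{r,n^{-1/p}\}$. Smaller $\lambda$ gains nothing, since there $\Gamma_\lambda=\Gamma_0\asymp n^{-1/2}$. ∎

**Remark 4 (A quadratic separation).** Take $\mathcal W=[-1,1]^N$ with the maximum norm, where $N\le n$. An example is a pair $(j,y)$ of independent variables. Here $j$ is uniform on $\{1,\dots,N\}$, and $y$ is $0$ with probability $N/(2n)$ and a fair sign otherwise. Let $\ell(w,(j,y))=|w_j|\mathbf 1\{y=0\}$.

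Let $T_j$ be the sum of the labels with index $j$ in the sample. The algorithm sets $W_j=0$ if $(j,0)$ occurs, and $W_j=\operatorname{sign}T_j$ otherwise, with $\operatorname{sign}0=1$. It has zero training error. The example $(j,0)$ is absent with probability at least $1/2$, so $N/(4n)\le G\le N/(2n)$. By Theorem 3 and Corollary 1, the bound of Theorem 1 is $O(N/n)$, which is the correct order.

Given that $(j,0)$ is absent, $T_j$ has variance $v\ge n/(2N)$ and fourth moment at most $v+3v^2\le5v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{v/5}$. The 1-Lipschitz test functions $w\mapsto yw_j$ now give

$$\mathrm{Opt}\ge\frac1n\sum_{j=1}^N\mathbb E[T_jW_j]\ge\sqrt{\frac N{40n}}.$$

By Remark 2, all the earlier Wasserstein bounds listed there are at least this large.

## 6 Application: Generalization under Weight Noise

The gain is not limited to bounded spaces or low dimension. Let $\mathcal W=\mathbb R^N$ with the Euclidean norm. Suppose a training procedure returns $V$, and that replacing one example, with the random seed fixed, moves $V$ by at most $\gamma>0$. This is uniform argument stability (Liu et al., 2017). We release $W=V+\sigma\xi$, where $\sigma>0$ and $\xi$ is an independent standard Gaussian vector. Stability alone gives $G\le K\gamma$.

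**Theorem 5.** For every $\lambda\ge0$,
$$\mathrm{Opt}_\lambda\le(1+\lambda)\gamma\exp\Big(-\frac{\sigma^2\log^2(1+\lambda)}{2\gamma^2}\Big).$$
Consequently, for every $\ell\in\mathcal L_K$ and $0\le\tau\le\sigma/\gamma$,
$$G\le\frac{2\tau\gamma}\sigma\hat R+K\gamma\,e^{1-\tau^2/2}.$$

*Proof.* Put $a=1+\lambda$. Let $V'$ be the result of training with $Z_\iota$ replaced by a fresh example. Then $V'$ has the law of $V$, is independent of $z$, and satisfies $\|V-V'\|\le\gamma$. By Theorem 1(b), it suffices to bound
$$\mathbb E f(x+\sigma\xi)-a\,\mathbb E f(y+\sigma\xi)$$
for $f\in\mathcal F$ and $\delta=\|x-y\|\le\gamma$. The cases $\lambda=0$ and $\delta=0$ are immediate. Otherwise, rescale so that $\sigma=1$, and integrate out the directions orthogonal to $x-y$. We must then bound $Pf-aQf$ on the line, where $P$ and $Q$ are Gaussian with unit variance and means $\delta$ and $0$.

The density of $P-aQ$ is negative to the left of some point $t$ and positive to its right. The ramp $s\mapsto(f(t)+s-t)_+$ lies below $f$ to the left of $t$, and above $f$ to the right. With $\psi(u)=\mathbb E(\xi_1+u)_+$, it follows that

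$$Pf-aQf\le\sup_uH(u),\qquad H(u)=\psi(u+\delta)-a\psi(u).$$

Here $\psi'=\Phi$ is the standard normal distribution function. We have $H\to0$ at $-\infty$ and $H\to-\infty$ at $+\infty$. A positive supremum is therefore attained at a point $u$ with $\Phi(u+\delta)=a\Phi(u)$. At this point,

$$H(u)\le\psi(u+\delta)-\psi(u)\le\delta\Phi(u+\delta)=a\delta\Phi(u).$$

Put $m=\Phi'(u)/\Phi(u)=\mathbb E[-\xi_1\mid\xi_1\le u]$. Concavity of $\log\Phi$ gives $\log a\le\delta m$. Jensen's inequality gives
$$e^{m^2}\le\mathbb E[e^{-m\xi_1}\mid\xi_1\le u]\le e^{m^2/2}/\Phi(u).$$
Hence $H(u)\le a\delta\exp(-\log^2a/(2\delta^2))$. This is increasing in $\delta$, and undoing the scaling proves the first claim.

For the second, apply Theorem 1(a) with $\lambda=e^{\tau\gamma/\sigma}-1$. Then $\lambda\le2\tau\gamma/\sigma$ and $1+\lambda\le e$. ∎

**Remark 5 (An exponential separation).** Let $V$ be the mean of $n$ centered random unit vectors, so that $\gamma=2/n$, and let $\sigma=n^{-1/2}$. Then

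$$\mathrm{Opt}\ge\mathbb E\big\|\mathbb E[W|z]-\mathbb EW\big\|=\frac1n,\qquad\mathrm{Opt}_1\le\frac4n\,e^{-n/17}.$$

Thus $\mathbb E R(W)\le2\hat R+(4K/n)e^{-n/17}$ in every dimension. For bounded losses, multiplicative bounds of this kind follow from the differential privacy of the Gaussian mechanism (Dwork and Roth, 2014). Theorem 5 needs no bound on the loss.

## 7 Conclusions and Future Remarks

The relaxed transport costs determine exactly how badly a given algorithm can generalize, at a given training error, with a nonnegative Lipschitz loss. The resulting bound contains the theorem of Zhang, Liu and Tao, and can be much smaller when the training error is small. Applied to empirical risk minimization, it gives the minimax rate on every compact metric space. Three directions remain.

- *High probability.* Our results hold in expectation. The joint law of $W$ and one example cannot control the tails of the generalization gap in general (Harutyunyan, Ver Steeg and Galstyan, 2022), so a tail version needs further information.
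- *Structured losses.* The extremal losses in Theorem 1 need not be convex or smooth. Smaller costs may suffice for those classes.
- *Estimation.* The dual form in Lemma 1 suggests estimating $\mathrm{Opt}_\lambda$ from repeated training runs. We have not analyzed how many runs this requires.
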